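\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\trace}{\mathop{\mathrm{trace}}}
\newcommand{\cond}{\mathop{\mathrm{cond}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Adaptation time of robust adaptive Metropolis]{A cubic lower bound
on the adaptation time of the robust adaptive Metropolis algorithm}
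\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The robust adaptive Metropolis (RAM) algorithm of Vihola
[Stat.\ Comput.\ 22 (2012) 997--1008] learns the shape of its proposal
from the acceptance probabilities. This paper shows that, with Gaussian or
Student proposals in dimension $d$, the mean absolute logarithmic error of
the shape decreases in $n$ iterations by at most $O(1/d+n/d^3)$ in
expectation. The bound holds for every target density, every initial state
and every rule for choosing the step sizes from the past. In contrast, the
empirical covariance of a stationary random walk Metropolis chain reaches
any fixed accuracy on a well-conditioned Gaussian target in $O(d^2)$
iterations. The cubic order is attained for Gaussian targets and proposals,
when the desired acceptance rate is below one half and the initial
condition number is at least a fixed power of $d$. It is also shown that
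if the step sizes stay above a large constant times $1/d$, then the adapted
shape degenerates almost surely on every target.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Expectations with respect to a probability density $\pi$ on $\R^d$ are
commonly computed by Markov chain Monte Carlo (MCMC). The random walk
Metropolis (RWM) algorithm does this using only ratios of $\pi$. From a
state $x$ it proposes $y=x+SU$, where $U$ is a spherically symmetric random
vector, and moves there with probability $\min\{1,\pi(y)/\pi(x)\}$. The
chain can be very slow unless $SS^T$ roughly matches the shape of $\pi$.

Adaptive algorithms learn $S$ during the run. The adaptive Metropolis (AM)
algorithm \cite{haario} computes it from the empirical covariance of the
chain. The robust adaptive Metropolis (RAM) algorithm \cite{vihola} instead
stretches or shrinks the proposal along the latest increment, according to
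whether the acceptance probability was above or below a desired value
$\alpha_*$. The rule is affinely invariant, needs no moments of $\pi$, and
has the same cost per iteration as AM. For a class of elliptically
symmetric targets, and under a stability assumption, it converges to the
correct shape \cite[Theorem 18]{vihola}. That theorem gives no rate. The
accompanying experiments show that the convergence slows down as $d$
increases, and the paper suggests investigating other step sizes, including
adaptively chosen ones.

The quantitative theory developed since then concerns mostly other methods.
A suitably scaled RWM has a spectral gap of order $1/d$ on well-conditioned
strongly log-concave targets \cite{alpw}, and there are upper bounds for
the cost of learning a covariance matrix from MCMC output
\cite{kook-zhang,hird}. The lower bounds for adaptive MCMC in
\cite{brown-rosenthal} address subgeometric convergence of the state.
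Likewise, the run-time lower bounds for evolution strategies, such as the
one in \cite{akimoto}, limit the progress of the state. We are not aware of
a published lower bound on the time that RAM takes to learn a shape.

The present paper shows that this time is at least of order $d^3$, for the
Gaussian and Student proposals considered in \cite{vihola}. No difficult
target has to be constructed: the bound holds for \emph{every} density, from
every initial state, and even when the step sizes are chosen from the past
with full knowledge of the target. Covariance estimation needs only
$O(d^2)$ iterations on a well-conditioned Gaussian target, so there RAM
loses a factor of $d$ that no choice of step sizes can recover.

Section \ref{sec:algorithm} recalls the algorithm and defines the shape
error. The lower bound is proved in Section \ref{sec:speed}. Section
\ref{sec:stability} shows that step sizes staying above $C/d$ make the
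algorithm unstable on every target. In Section \ref{sec:examples}, Gaussian
examples show that the exponent three is optimal and provide the comparison
with covariance estimation. Section \ref{sec:discussion} discusses what
remains open.

\section{Algorithm}
\label{sec:algorithm}

Let $d\ge2$ and let $\pi:\R^d\to[0,\infty)$ be a Borel probability density.
Fix $\alpha_*\in(0,1)$, a point $X_1=x_1$ with $\pi(x_1)>0$, and a lower
triangular matrix $S_1$ with positive diagonal. For $n\ge2$, the RAM
algorithm performs the following steps:
\begin{enumerate}[({R}1)]
\item draw $U_n$ independently of the past and set
  $Y_n\defeq X_{n-1}+S_{n-1}U_n$;
\item with probability $\alpha_n\defeq\min\{1,\pi(Y_n)/\pi(X_{n-1})\}$ set
  $A_n\defeq1$ and $X_n\defeq Y_n$, and otherwise set $A_n\defeq0$ and
  $X_n\defeq X_{n-1}$;
\item with $a_n\defeq\eta_n(\alpha_n-\alpha_*)$ and
  $v_n\defeq U_n/\|U_n\|$, let $S_n$ be the Cholesky factor of
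  \begin{equation}
    R_n\defeq S_{n-1}\big(I+a_nv_nv_n^T\big)S_{n-1}^T.
    \label{eq:update}
  \end{equation}
\end{enumerate}
We also write $R_1\defeq S_1S_1^T$. The following two assumptions are in
force throughout. The first is Assumption 12 of \cite{vihola}.

\begin{assumption}
\label{a:proposal}
The proposal is Gaussian or Student. That is, $U_n=\tau_nZ_n$ with
$Z_n\sim N(0,I)$ and an independent $\tau_n>0$, where either $\tau_n\equiv1$
or $\tau_n^{-2}\sim\chi^2_p$ for a fixed $p>0$.
\end{assumption}

\begin{assumption}
\label{a:steps}
The step size $\eta_n\in[0,1]$ is a Borel function of the history
$(X_j,Y_j)_{j<n}$. The function may depend on $n$, $d$ and $\pi$.
\end{assumption}

The letters $c$ and $C$, with or without numerical indices, denote positive
constants that depend only on $\alpha_*$ and on the law of $\tau_n$. Those
without an index may change from line to line. Observe that
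$-\alpha_*\le a_n\le1$ and $\P(|\log\tau_n|>t)\le Ce^{-ct}$. The Frobenius
norm is denoted by $\|\cdot\|_F$, and $\gamma$ stands for the standard
Gaussian measure on $\R^d$. If $v$ is uniform on the unit sphere and $N$ is
symmetric, then
\begin{equation}
  \E(v^TNv)^2=\frac{(\trace N)^2+2\|N\|_F^2}{d(d+2)}\le\frac{\|N\|_F^2}{d}.
  \label{eq:sphere}
\end{equation}

Let $\Sigma$ be any positive definite matrix that we would like the
algorithm to learn, such as the covariance of $\pi$ or a stable point of
the adaptation. Denote the eigenvalues of $\Sigma^{-1}R$ by
$\lambda_1\ge\dots\ge\lambda_d$, put
$\cond(\Sigma^{-1}R)\defeq\lambda_1/\lambda_d$, and define the
\emph{shape error}
\begin{equation}
  \rho(R,\Sigma)\defeq\min_{t\in\R}\frac1d\sum_{i=1}^d|\log\lambda_i-t|
  =\frac1d\sum_{i=1}^{\lfloor d/2\rfloor}
   \log\frac{\lambda_i}{\lambda_{d+1-i}}.
  \label{eq:rho}
\end{equation}
It vanishes exactly when $R$ is proportional to $\Sigma$. We abbreviate
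$\rho_n\defeq\rho(R_n,\Sigma)$. The update \eqref{eq:update} moves all the
ordered eigenvalues in the same direction and multiplies their product by
$1+a_n$, so
\begin{equation}
  |\rho_n-\rho_{n-1}|\le|\log(1+a_n)|/d\le C/d.
  \label{eq:one-step}
\end{equation}

\begin{remark}
A lower bound for $\rho$ carries over to other criteria. Clearly
$\cond(\Sigma^{-1}R)\ge e^{2\rho}$. By Jensen's inequality, the Lyapunov
function $\sum_i(\lambda_i-\log\lambda_i-1)$ of \cite[Theorem 11]{vihola}
is at least $d(\rho-1+e^{-\rho})$.
\end{remark}

\section{Speed of adaptation}
\label{sec:speed}

The main result limits the improvement of the shape, even if the best
iterate is selected in hindsight.

\begin{theorem}
\label{th:main}
Under Assumptions \ref{a:proposal} and \ref{a:steps}, for all $d\ge2$,
$\pi$, $x_1$, $S_1$, $\Sigma$ and $n\ge1$,
\[
  \E\max_{1\le m\le n}\bigg(\rho_1-\rho_m+\frac cd\sum_{j=2}^ma_j^2\bigg)
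  \le C\bigg(\frac1d+\frac n{d^3}\bigg).
\]
\end{theorem}

Let us first describe the argument informally. We follow a linear
combination of logarithms of principal minors of $R_n$, which has to
decrease by order $d$ if $\rho_n$ is to decrease by a constant. The
randomness of $v_n$ increases this quantity by about $a_n^2$ per iteration,
as in the classical computation of Lyapunov exponents of isotropic matrix
products \cite{newman}. Any decrease has to come from the correlation of
$\alpha_n$ with a traceless quadratic form of $v_n$. We show that this
contribution is of order $|a_n|/d$, so the net gain is at most of order
$d^{-2}$, whatever the step size.

The difficulty is that the estimate $|a_n|/d$ is false for an individual
state. If $X_{n-1}$ is the vertex of a suitable cone supporting $\pi$, the
contribution is of order $|a_n|/\sqrt d$. Neither can we average over
$\pi$, since the chain need not mix. We shall instead split each proposal
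increment into two independent halves, and show that the midpoint of an
accepted move carries, on average, little information on the first half.
The same step is thus examined forwards and backwards in time, in the
spirit of \cite{lyons-zheng}.

\subsection{Midpoints}

For a lower triangular $L$ with positive diagonal, the inequality
$\log x\le x-1$ gives
\[
  w(L)\defeq\trace(LL^T)-\log\det(LL^T)-d\ge\|L-I\|_F^2.
\]
Set $\sigma_0\defeq1$, and let $\sigma_{b+1}$ be the first $n>\sigma_b$
such that $w(S_{\sigma_b}^{-1}S_n)>1/100$ or $n=\sigma_b+d^2$. The
iterations $\sigma_b<n\le\sigma_{b+1}$ form the \emph{block} $b$. For such
$n$, define $L_n\defeq S_{\sigma_b}^{-1}S_{n-1}$ and
$\Gamma_n\defeq2L_nL_n^T-I$. These matrices are known before iteration $n$,
and
\begin{equation}
  \|L_n-I\|_F\le1/10,\qquad\|\Gamma_n-I\|_F\le1/2.
  \label{eq:close}
\end{equation}

Let $\F_n$ be generated by all the variables drawn up to iteration $n$, and
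write $\E_n\defeq\E[\,\cdot\mid\F_{n-1}]$. Without changing the law of the
process, we may implement (R1) by drawing $\tau_n$,
$\xi_n\sim N(0,\Gamma_n)$ and $\zeta_n\sim N(0,I)$ independently given
$\F_{n-1}$, and setting
\[
  Z_n\defeq L_n^{-1}(\xi_n+\zeta_n)/\sqrt2.
\]
With $D_n\defeq\tau_nS_{\sigma_b}/\sqrt2$, the \emph{midpoint} $M_n$ is
defined by
\[
  X_{n-1}=M_n-D_n\xi_n,\qquad Y_n=M_n+D_n\zeta_n.
\]
Let $\G_n$ be generated by $\F_{n-1}$, $\tau_n$ and $\xi_n$, and put
$\bar\alpha_n\defeq\E[\alpha_n\mid\G_n]=\E[A_n\mid\G_n]$.

Call a Borel function $F(u;\mu,D)$ of $u,\mu\in\R^d$ and
$D\in\R^{d\times d}$ \emph{admissible} if, for all values of the arguments,
\[
  0\le F(u;\mu,D)\le d+\|u\|^2
  \qquad\text{and}\qquad
  \int e^{F(u;\mu,D)}\gamma(\ud u)\le2.
\]
We write $F_n\defeq F(\xi_n;M_n,D_n)$. If $\xi_n$ were standard Gaussian
given $(M_n,D_n)$, then $\E F_n$ would be bounded. The next proposition
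recovers this on average over the accepted moves.

\begin{proposition}
\label{prop:midpoint}
For every $\theta\in(0,1]$ there is a constant $C_\theta$, depending only
on $\theta$, $\alpha_*$ and the law of $\tau_n$, such that for
$d\ge C_\theta$ and any admissible $F$,
\[
  \E\max_{1\le m\le n}\sum_{j=2}^m\big(A_jF_j-\theta d^2a_j^2\big)
  \le C_\theta(n+d^2).
\]
\end{proposition}

\begin{proof}
Consider first a single block $b$, conditionally on $\F_{\sigma_b}$, and
number its iterations $j=1,2,\ldots$. If it has fewer than $d^2$
iterations, complete it by fictitious ones with $\Gamma_j=I$, $A_j=0$ and
fresh variables $\tau_j,\xi_j,\zeta_j$. An affine change of coordinates
preserves admissibility, so we may assume that $X_{\sigma_b}=0$ and
$S_{\sigma_b}=\sqrt2I$. Then
\begin{equation}
  D_j=\tau_jI,\qquad M_j=\tau_j\xi_j+\sum_{k<j}A_k\tau_k(\xi_k+\zeta_k).
  \label{eq:midpoint}
\end{equation}
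We claim that, for large $d$,
\begin{equation}
  O_b\defeq\max_{\ell\le d^2}
  \bigg(\sum_{j\le\ell}A_jF_j-3\ell-6d^{3/2}\bigg)_+
  \quad\text{satisfies}\quad\E O_b\le1.
  \label{eq:overshoot}
\end{equation}

Fix $\ell\le d^2$. Let $G_\ell$ be the event that
$|\log\tau_j|\le\sqrt d$ and $\|\xi_j\|^2,\|\zeta_j\|^2\le d^{3/2}$ for all
$j\le\ell$. Denote the density of $N(0,\Gamma)$ by $\varphi_\Gamma$, and
define $\Q$ by
$\ud\Q/\ud\P=\Lambda\defeq
\prod_{j\le\ell}\varphi_I(\xi_j)/\varphi_{\Gamma_j}(\xi_j)$.
Under $\Q$, the variables $\tau_j,\xi_j,\zeta_j$ with $j\le\ell$ are all
independent, and the vectors are standard Gaussian. By \eqref{eq:close},
\[
  \int\frac{\varphi_{\Gamma_j}^2}{\varphi_I}
  =\det\big(I-(\Gamma_j-I)^2\big)^{-1/2}
  \le\big(1-\|\Gamma_j-I\|_F^2\big)^{-1/2}\le2.
\]
Hence $\E\Lambda^{-1}\le2^\ell$, and the Cauchy--Schwarz inequality gives
\begin{equation}
  \P(E)^2\le2^\ell\Q(E)\qquad\text{for every event }E.
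  \label{eq:change}
\end{equation}

Fix a non-zero pattern $e\in\{0,1\}^\ell$, and let $i$ be the first index
with $e_i=1$. Define $M_j^e$ and $F_j^e$ by substituting $e$ for $(A_k)$ in
\eqref{eq:midpoint}. We estimate
$\E_\Q[\ind{G_\ell}\exp(\sum_je_jF_j^e)]$ by replacing the integration
variable $\zeta_i$ with the endpoint
\[
  y\defeq\sum_{k\le\ell}e_k\tau_k(\xi_k+\zeta_k).
\]
On $G_\ell$ we have $F_i^e\le2d^{3/2}$ and, for large $d$,
$\|y\|\le e^{2\sqrt d}$. The density of $y$ given all the other variables
is at most $(2\tau_i)^{-d}\le2^{-d}e^{d^{3/2}}$. After inserting these
bounds, keep only the restriction on $\|y\|$, which confines $y$ to a set
of volume at most $2^de^{2d^{3/2}}$. For $j>i$ with $e_j=1$,
\[
  M_j^e=y-\tau_j\zeta_j-\sum_{j<k\le\ell}e_k\tau_k(\xi_k+\zeta_k)
\]
does not involve $\xi_1,\ldots,\xi_j$ in the new variables. We may
therefore integrate out these $\xi_j$ in increasing order of $j$. Each
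contributes a factor of at most two, by admissibility. Consequently,
\[
  \E_\Q\Big[\ind{G_\ell}\exp\Big(\sum_{j\le\ell}e_jF_j^e\Big)\Big]
  \le2^\ell e^{5d^{3/2}},
\]
and this also holds for $e=0$. Sum over the $2^\ell$ patterns, and apply
Markov's inequality and \eqref{eq:change} to obtain
\[
  \P\bigg(G_\ell,\ \sum_{j\le\ell}A_jF_j>3\ell+6d^{3/2}\bigg)^2
  \le8^\ell e^{-3\ell-d^{3/2}}\le e^{-d^{3/2}}.
\]
A union bound over $\ell$ and the tail bounds for $\tau_j,\xi_j,\zeta_j$
now give $\P(O_b>0)\le Cd^2e^{-c\sqrt d}$. Moreover,
$O_b\le\sum_{j\le d^2}(d+\|\xi_j\|^2)$, so $\E O_b^2\le Cd^6$. The claim
\eqref{eq:overshoot} follows by the Cauchy--Schwarz inequality.

Return now to the original numbering, and let $N_m$ be the number of blocks
meeting $\{2,\ldots,m\}$. For $m\le n$,
\begin{equation}
  \sum_{j=2}^mA_jF_j\le3n+6d^{3/2}N_m+\sum_{b=0}^{n-1}O_b.
  \label{eq:block-sum}
\end{equation}
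Within its block, iteration $j$ changes the value of $w$ by
\[
  a_j\|L_jv_j\|^2-\log(1+a_j)\le|a_jr_j|+Ca_j^2,
  \qquad r_j\defeq v_j^T(L_j^TL_j-I)v_j,
\]
and $\E r_j^2\le1/d$ by \eqref{eq:sphere} and \eqref{eq:close}. A completed
block either has length $d^2$ or has raised $w$ from zero to above $1/100$.
Thus $N_m\le1+n/d^2+C\sum_{j=2}^m(a_j^2+|a_jr_j|)$. For $d$ large in terms
of $\theta$, this implies
\[
  6d^{3/2}N_m\le6(d^2+n)+\theta d^2\sum_{j=2}^ma_j^2
  +\frac{Cd}{\theta}\sum_{j=2}^nr_j^2.
\]
Substituting into \eqref{eq:block-sum} and taking expectations completes
the proof.
\end{proof}

\subsection{Correlation with the acceptance probability}

So far the acceptance rule has played no role. Its relevant property is
that, given the midpoint, the first half of the increment affects
$\alpha_n$ only through the single number $\pi(X_{n-1})$, and does so
monotonically. The following dimension-free estimate exploits this.

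\begin{proposition}
\label{prop:chaining}
Let $f:\R^d\to[0,\infty)$ be Borel and let $\zeta\sim\gamma$. For $t>0$,
put $\psi_t\defeq\min\{1,f(\zeta)/t\}$, and define, with $0/0=0$,
\[
  \Xi_f(u)\defeq\sup_{t>0\text{ rational}}
  \frac{|u^T\E[\zeta\psi_t]|}{\sqrt{\Var(\psi_t)}}.
\]
There is an absolute constant $c_0\in(0,1]$ such that every matrix $B$ of
operator norm at most one satisfies $\Xi_f(Bu)\le\|u\|$ and
$\int\exp\big(c_0\Xi_f(Bu)^2\big)\gamma(\ud u)\le2$.
\end{proposition}

The proof is given in Appendix \ref{app:chaining}.

\begin{proposition}
\label{prop:signal}
Let $B$ be symmetric with zero trace and operator norm at most one. Then
there is an admissible $F$ such that, with $V_n\defeq\E_na_n^2$,
\[
  \big|\E_n[a_nv_n^TBv_n]\big|
  \le\frac Cd\sqrt{V_n\big(1+\E_n[A_nF_n]\big)}
  \qquad\text{for all }n\ge2.
\]
\end{proposition}

\begin{proof}
Take $F(u;\mu,D)\defeq c_0\Xi_f(Bu)^2$ with $f(z)=\pi(\mu+Dz)$. This
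function is Borel by Fubini's theorem and admissible by Proposition
\ref{prop:chaining}. We omit the index $n$ from the variables.

Let us first replace $d\,v^TBv$ by $2\xi^TB\zeta$. Since $v$ and $\|Z\|$
are independent, \eqref{eq:sphere} yields
\begin{equation}
  \E_n(d\,v^TBv-Z^TBZ)^2=\E_n(v^TBv)^2\;\E_n(d-\|Z\|^2)^2\le4.
  \label{eq:replace-1}
\end{equation}
Given $\F_{n-1}$, the vectors $\xi$, $\zeta$ and $Z$ are jointly Gaussian.
The conditional means of $\xi$ and $\zeta$ given $Z$ are
$\Gamma L^{-T}Z/\sqrt2$ and $L^{-T}Z/\sqrt2$, and their conditional
covariance does not depend on $Z$. As $\xi^TB\zeta$ has mean zero,
\[
  \E[2\xi^TB\zeta\mid\F_{n-1},\tau,Z]=Z^T\tilde BZ-\trace\tilde B,
  \qquad\tilde B\defeq(2L^T-L^{-1})BL^{-T}.
\]
By \eqref{eq:close} we have $\|L^{-1}-I\|_F\le1/9$, and so
$\|\tilde B-B\|_F\le(\frac15+\frac19)\frac{10}9+\frac19<\frac12$. Because
$\trace B=0$,
\begin{equation}
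  \E_n\big(Z^TBZ-Z^T\tilde BZ+\trace\tilde B\big)^2
  \le2\|B-\tilde B\|_F^2\le1.
  \label{eq:replace-2}
\end{equation}
The variable $a$ is determined by $\F_{n-1}$, $\tau$ and $Z$. Hence
\eqref{eq:replace-1} and \eqref{eq:replace-2} imply
\begin{equation}
  d\,\big|\E_n[a\,v^TBv]\big|\le3\sqrt V+2\big|\E_n[a\,\xi^TB\zeta]\big|.
  \label{eq:replace}
\end{equation}

Next, condition on $\G=\G_n$. Then $\alpha=\psi_t$ with
$f(z)=\pi(M+Dz)$ and $t=\pi(X_{n-1})$. The definition of $\Xi_f$ and
continuity in $t$ give
\[
  \big|\E[a\,\xi^TB\zeta\mid\G]\big|
  \le\eta\sqrt{c_0^{-1}F_n\,\Var(\alpha\mid\G)}.
\]
Furthermore,
\[
  \Var(\alpha\mid\G)
  \le4\alpha_*^{-2}\,\bar\alpha\,\E[(\alpha-\alpha_*)^2\mid\G].
\]
This is clear if $\bar\alpha\ge\alpha_*/2$. Otherwise, the variance is at
most $\bar\alpha$ and the last expectation is at least $\alpha_*^2/4$.
Since $\E_n[\bar\alpha F_n]=\E_n[A_nF_n]$, the Cauchy--Schwarz inequality
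yields $|\E_n[a\,\xi^TB\zeta]|\le C\sqrt{V\,\E_n[A_nF_n]}$. Together with
\eqref{eq:replace}, this is the claim.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{th:main}]
For $d$ below any fixed constant, the claim follows from
\eqref{eq:one-step}, so let $d$ be large. With $W_n=Y_n-X_{n-1}$, the
update reads $R_n=R_{n-1}+a_nW_nW_n^T/(W_n^TR_{n-1}^{-1}W_n)$, and the
conditional law of $W_n$ depends only on $R_{n-1}$. The affine invariance
of \cite[Theorem 5]{vihola} therefore holds also under Assumption
\ref{a:steps}. We may thus assume that $\Sigma=I$ and that $R_1$ is
diagonal with non-increasing entries.

Denote the leading $k\times k$ submatrix of $R$ by $R^{[k]}$, and put
\[
  \Phi_k(R)\defeq\log\det R^{[k]}-\frac kd\log\det R.
\]
By interlacing, $\det R^{[k]}\le\lambda_1\cdots\lambda_k$. In view of
\eqref{eq:rho},
\begin{equation}
  \Phi_{\lfloor d/2\rfloor}(R)+\Phi_{\lceil d/2\rceil}(R)\le d\,\rho(R,I),
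  \qquad\text{with equality for }R=R_1.
  \label{eq:minors}
\end{equation}

Fix $k\in\{\lfloor d/2\rfloor,\lceil d/2\rceil\}$ and write
$\kappa\defeq k/d\in[1/3,2/3]$ and $\phi_j\defeq\Phi_k(R_j)$. Let $B$ be
the projection onto the first $k$ coordinates minus $\kappa I$, and put
$g_j\defeq v_j^TBv_j$. Since $S_{j-1}$ is lower triangular,
\eqref{eq:update} gives
\[
  \phi_j-\phi_{j-1}=\log\big(1+a_j(\kappa+g_j)\big)-\kappa\log(1+a_j).
\]
The second derivative of the logarithm is at most $-1/4$ on $(0,2]$, so
$\log(1+a_j\kappa)-\kappa\log(1+a_j)\ge a_j^2/36$. The derivative of
$s\mapsto\log(1+a_js)-a_js$ on $[0,1]$ is at most $a_j^2/(1-\alpha_*)$ in
absolute value. Therefore
\[
  \phi_j-\phi_{j-1}
  \ge a_jg_j+\frac{a_j^2}{36}-\frac{a_j^2|g_j|}{1-\alpha_*}
  \ge a_jg_j+\frac{a_j^2}{72}-Cg_j^4,
\]
where the last step follows by considering separately whether
$|g_j|\le(1-\alpha_*)/72$. Here
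$\E_jg_j^4=\E(Z_j^TBZ_j)^4/\E\|Z_j\|^8\le C/d^2$. Let $F$ be as in
Proposition \ref{prop:signal}. The inequality between the arithmetic and
geometric means shows that, for some $C_1\ge1$,
\[
  \E_j[\phi_{j-1}-\phi_j]
  \le-\frac{V_j}{100}+\frac{C_1}{d^2}\big(1+\E_j[A_jF_j]\big).
\]

To handle the maximum, define
\[
  H_j\defeq\phi_{j-1}-\phi_j+\frac{a_j^2}{200}-\frac{C_1}{d^2}(1+A_jF_j),
\]
so that $\E_jH_j\le-V_j/200$. From $|\phi_j-\phi_{j-1}|\le C|a_j|$ and
$\E_jF_j^2\le Cd^2$ we get $H_j\le C$ and $\E_jH_j^2\le C(V_j+d^{-2})$.
Since $e^x\le1+x+x^2$ for $x\le1$, a small enough constant $c_1$ satisfies
$\E_je^{c_1H_j}\le e^{1/d^2}$. Thus
$\exp\sum_{j=2}^m(c_1H_j-d^{-2})$ is a non-negative supermartingale started
at one. It exceeds $e^t$ with probability at most $e^{-t}$, whence
\[
  \E\max_{m\le n}\sum_{j=2}^mH_j\le c_1^{-1}(1+n/d^2).
\]
Finally, with $\theta=1/(400C_1)$,
\[
  \phi_1-\phi_m+\frac1{400}\sum_{j=2}^ma_j^2
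  =\sum_{j=2}^mH_j
  +\frac{C_1}{d^2}\sum_{j=2}^m\big(1+A_jF_j-\theta d^2a_j^2\big).
\]
By Proposition \ref{prop:midpoint}, the expected maximum of this over
$m\le n$ is at most $C(1+n/d^2)$. Add the bounds for
$k=\lfloor d/2\rfloor$ and $k=\lceil d/2\rceil$, use \eqref{eq:minors} and
divide by $d$.
\end{proof}

The theorem translates into a bound for the time needed to improve the
condition number.

\begin{corollary}
\label{cor:time}
Let $K\ge2$, and suppose that $\lfloor d/2\rfloor$ eigenvalues of
$\Sigma^{-1}R_1$ equal some $s>0$ and the others equal $s/K$. Let $T_K$ be
the first $n$ with $\cond(\Sigma^{-1}R_n)\le\sqrt K$. If $d\ge C$, then for
every target and every step size rule,
\[
  \P(T_K\le c\,d^3\log K)\le1/10.
\]
\end{corollary}

\begin{proof}
If $T_K<\infty$, then \eqref{eq:rho} gives
$\rho_1-\rho_{T_K}\ge\frac{\lfloor d/2\rfloor}{2d}\log K\ge\frac16\log K$.
Apply Markov's inequality to the non-negative maximum in Theorem
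\ref{th:main}.
\end{proof}

\begin{remark}
The proof uses neither the integrability of $\pi$ nor the reversibility of
the Metropolis kernel. It also covers the variant with
$a_n=\eta_n(A_n-\alpha_*)$, because this change preserves
$\E_n[a_nv_n^TBv_n]$ and can only increase $V_n$.
\end{remark}

\section{Stability}
\label{sec:stability}

The mean field of RAM tends to expand a small proposal and to shrink a
large one, which suggests stable behaviour \cite[Remark 10]{vihola}. For
AM, stability is known under tail conditions even with suitable constant
step sizes \cite{atv}. The sum of squares in Theorem \ref{th:main} shows
that any such result for RAM must be restricted to step sizes of order
$1/d$ or less, however regular the target is.

\begin{theorem}
\label{th:unstable}
Under Assumptions \ref{a:proposal} and \ref{a:steps}, there is a constant
$C_0$ with the following property. If $C_0/d\le\eta_n\le1$ for all $n$,
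then for every $\pi$, $x_1$, $S_1$ and $\Sigma$,
\[
  \liminf_{n\to\infty}\frac{\rho_n}{n}\ge\frac1{d^3}
  \qquad\text{almost surely.}
\]
In particular, the condition number of $S_nS_n^T$ grows exponentially.
\end{theorem}

\begin{proof}
The hypothesis forces $d\ge C_0$, so $d$ may be taken as large as needed.
Let $n=d^2+1$ and $\mathcal A\defeq\E\sum_{j=2}^na_j^2$. By Theorem
\ref{th:main}, there is a constant $C_2$ such that $\mathcal A\ge C_2$
implies
\begin{equation}
  \E\rho_{d^2+1}\ge\rho_1+1/d.
  \label{eq:growth}
\end{equation}
Suppose, for a contradiction, that $\mathcal A<C_2$. Define
\[
  Q(u;\mu,D)\defeq\gamma\{z:\pi(\mu+Dz)\ge\pi(\mu-Du)\},
\]
so that $Q_j\defeq Q(\xi_j;M_j,D_j)=\P(\alpha_j=1\mid\G_j)$. Under
$\gamma$, the variables $\pi(\mu+Dz)$ and $\pi(\mu-Du)$ have the same law.
Hence $\gamma\{u:Q(u;\mu,D)\le\epsilon\}\le\epsilon$ for
$\epsilon\in(0,1)$, and $F\defeq\log(1/\epsilon)\ind{\{Q\le\epsilon\}}$ is
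admissible when $d\ge\log(1/\epsilon)$. Proposition \ref{prop:midpoint}
with $\theta=1$ gives
\[
  \log(1/\epsilon)\,\E\sum_{j=2}^n\bar\alpha_j\ind{\{Q_j\le\epsilon\}}
  \le(C+C_2)d^2.
\]
Fix a constant $\epsilon$ so small that the expected number of indices $j$
with $\bar\alpha_j\ge\alpha_*/2$ and $Q_j\le\epsilon$ is at most $d^2/2$.
Every other index satisfies
\[
  \E[(\alpha_j-\alpha_*)^2\mid\G_j]
  \ge c_2\defeq\min\{\alpha_*^2/4,\ \epsilon(1-\alpha_*)^2\}.
\]
Thus $\mathcal A\ge c_2C_0^2/2$, which is a contradiction when $C_0$ is
large. This proves \eqref{eq:growth}.

The initial state and the step size rule were arbitrary. Therefore the
increment of $\rho_n$ over each successive stretch of $d^2$ iterations has
conditional mean at least $1/d$. These increments are bounded by
\eqref{eq:one-step}, and the claim follows from the strong law for
martingales.
\end{proof}

\begin{remark}
Theorem \ref{th:unstable} does not conflict with the convergence results of
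\cite{vihola}, where $\eta_n\to0$. A step size of order $1/d$ corresponds
to a weight of order $d^{-2}$ on $Z_nZ_n^T$. This is the order of the
rank-one learning rate recommended for covariance matrix adaptation in
evolution strategies \cite{hansen}.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Ill-conditioned Gaussian distribution}

The next result shows that the order $d^3\log K$ in Corollary
\ref{cor:time} cannot be increased.

\begin{theorem}
\label{th:upper}
Suppose that the proposal is Gaussian, $\alpha_*<1/2$, $d\ge3$ and
$\pi=N(0,\Sigma)$. Suppose also that $x_1^T\Sigma^{-1}x_1\le d^3$ and that
the eigenvalues of $\Sigma^{-1}R_1$ lie in $[1/K,1]$ for some $K\ge2$.
There are constants $\epsilon,C_3,C_4>0$, depending only on $\alpha_*$,
such that with $\eta_n\equiv\epsilon/d$ and
$n_0\defeq\lceil C_3d^3\log K\rceil$,
\[
  \P\Big(\min_{n\le n_0}\cond(\Sigma^{-1}R_n)\le C_4n_0^3\Big)\ge9/10.
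\]
\end{theorem}

The proof is a drift argument, given in Appendix \ref{app:upper}. If $d$ is
large and $K\ge d^{20}$, then $C_4n_0^3\le\sqrt K$. Take in Theorem
\ref{th:upper} the initial matrix of Corollary \ref{cor:time} with $s=1$.
The two results together show that the median of $T_K$, minimised over all
step size rules, is then of the exact order $d^3\log K$.

\subsection{Well-conditioned Gaussian distribution}

Let $\pi=N(0,\Sigma)$, where $d$ is even and $\Sigma$ has the eigenvalues
one and four, each with multiplicity $d/2$. Start from $X_1\sim\pi$ and
$R_1=I/d$, so that $\rho_1=\log2$. By Theorem \ref{th:main}, the
probability that RAM halves this error within $o(d^3)$ iterations tends to
zero as $d\to\infty$.

Run instead the RWM with the fixed proposal increment $N(0,I/d)$. For an
$m$-strongly convex and $L$-smooth potential and increments
$N(0,\sigma^2I)$, the spectral gap is at least an absolute constant times
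$m\sigma^2e^{-2Ld\sigma^2}$ \cite[Theorem 1]{alpw}. Here it is therefore at
least $c/d$. Each entry of $\bar C_n\defeq n^{-1}\sum_{j\le n}X_jX_j^T$
then has variance at most $Cd/n$, so that
$\E\|\bar C_n-\Sigma\|_F^2\le Cd^3/n$. Let $\hat C_n$ be obtained by
clipping the eigenvalues of $\bar C_n$ to $[1,4]$. This is the Frobenius
projection onto a convex set containing $\Sigma$, and the eigenvalues of
$\Sigma^{-1}\hat C_n$ lie in $[1/4,4]$. It follows that
\[
  \E\rho(\hat C_n,\Sigma)
  \le\frac4{\sqrt d}\,\E\|\bar C_n-\Sigma\|_F\le\frac{Cd}{\sqrt n}.
\]
Any fixed accuracy is thus reached in $O(d^2)$ iterations. The extra factor
of $d$ for RAM is due to its update rule, since the random walk itself
provides the information in time.

\section{Discussion}
\label{sec:discussion}

With Gaussian or Student proposals, the RAM algorithm needs at least order
$d^3$ iterations to reduce its shape error by a constant. Regularity of the
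target, a good starting point and adaptive step sizes do not remove this
cost. The proof locates the cause in the use of a single increment and its
acceptance probability for each update. Covariance estimation uses the
displacement accumulated over many iterations, and is faster in the example
above. It would be of interest to combine this feature with the tolerance
of heavy tails that motivates RAM.

The results have some limitations. They concern the adapted matrix, and do
not by themselves bound the error of an ergodic average. The constants have
not been optimised, so they do not identify the dimension at which the loss
becomes visible in practice. The matching upper bound is a hitting time
estimate for polynomially ill-conditioned starts; we have not proved that
$O(d^3)$ iterations suffice to reach a small error from a well-conditioned
start. Finally, the proof of Proposition \ref{prop:midpoint} uses the
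independence of $\tau_n$ from the past, so variants with an additional fast
adaptation of the overall scale are not covered.

\appendix

\section{Gaussian estimate for monotone acceptance rules}
\label{app:chaining}

\begin{proof}[Proof of Proposition \ref{prop:chaining}]
The proof is a chaining argument in the sense of \cite{dudley}. By the
Cauchy--Schwarz inequality, $\|\E[\zeta\psi_t]\|\le\sqrt{\Var(\psi_t)}$.
Hence $\Xi_f(Bu)\le\|u\|$, and $u\mapsto\Xi_f(Bu)$ is $1$-Lipschitz. Under
$\gamma$, a $1$-Lipschitz function exceeds its mean by $s$ with probability
at most $e^{-s^2/2}$. It is therefore enough to bound
$\int\Xi_f(Bu)\gamma(\ud u)$ by an absolute constant.

By the randomised probability integral transform, there is a uniform
variable $P$ on $(0,1)$ such that $f(\zeta)$ is almost surely a
non-decreasing function of $P$. For each $t$, we then have
$\psi_t-\E\psi_t=h(P)$ with $h$ non-decreasing and
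$\|h\|_2^2=\Var(\psi_t)$. For a dyadic interval $J$, let $e_J$ be the Haar
function equal to $|J|^{-1/2}$ on the right half of $J$ and to
$-|J|^{-1/2}$ on the left half.

The coefficient $\langle h,e_J\rangle$ equals $|J|^{1/2}/2$ times the
difference of the averages of $h$ over the two halves, and is non-negative.
By monotonicity, the sum of these differences over $|J|=2^{-j}$ is at most
the difference of the averages over the last and the first dyadic interval
of length $2^{-j-1}$. The latter is at most $2^{1+j/2}\|h\|_2$ by the
Cauchy--Schwarz inequality. Thus
\[
  \sum_{|J|=2^{-j}}|\langle h,e_J\rangle|\le\|h\|_2
  \qquad\text{for every }j\ge0.
\]
The vectors $b_J\defeq\E[\zeta e_J(P)]$ do not depend on $t$, and
H\"older's inequality gives
$\|b_J\|\le3^{1/4}\|e_J\|_{4/3}=3^{1/4}|J|^{1/4}$. The expansion
$\E[\zeta\psi_t]=\sum_J\langle h,e_J\rangle b_J$ now shows that
\[
  \Xi_f(Bu)\le\sum_{j\ge0}\max_{|J|=2^{-j}}|b_J^TBu|.
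\]
The standard bound for the maximum of finitely many Gaussian variables
yields
\[
  \int\Xi_f(Bu)\gamma(\ud u)
  \le\sum_{j\ge0}3^{1/4}2^{-j/4}\sqrt{2\log2^{j+1}}<\infty.\qedhere
\]
\end{proof}

\section{Proof of the upper bound}
\label{app:upper}

We use a Lyapunov function that combines the state and the parameter, as in
\cite{atv}. We also need the Carbery--Wright inequality
\cite{carbery-wright}: a non-zero polynomial $q$ of degree at most two in a
standard Gaussian vector $Z$ satisfies
$\P\big(|q(Z)|\le s\,(\E q(Z)^2)^{1/2}\big)\le C\sqrt s$ for all $s>0$,
with an absolute constant $C$.

\begin{proof}[Proof of Theorem \ref{th:upper}]
By affine invariance, assume $\Sigma=I$. Consider one iteration from a
state $(x,S)$ with $\eta=\epsilon/d\le1/2$, and mark the new values by
primes. Put $R=SS^T$, $W=SZ$ and $\Delta=x^TW+\|W\|^2/2$, so that
$\alpha=e^{-\Delta_+}$. Define
\begin{gather*}
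  r\defeq\trace R,\qquad t\defeq\trace R^{-1},\qquad
  N\defeq S^{-1}S^{-T}/t,\\
  \omega\defeq\E\big[\alpha\,d\|Sv\|^2/r\big],\qquad
  \delta\defeq\E\Delta_-,\qquad
  G\defeq\E\big[d\,(v^TNv)\,\Delta_+e^{-\Delta_+}\big],
\end{gather*}
where $\Delta_\pm\defeq\max\{\pm\Delta,0\}$. Observe that $\trace N=1$ and
$0\le\omega\le1$. Let $\beta\defeq\frac12\min\{\alpha_*,\frac12-\alpha_*\}$
and $\theta\defeq\beta/4$, and consider the non-negative functions
\[
  f\defeq\log(r/\beta+\beta/r),\qquad
  \Psi\defeq\log(t/d)+d^{-1}\log\det R.
\]

We begin with three drift estimates. First,
\begin{equation}
  \tfrac12\E\big[\|x'\|^2-\|x\|^2\big]=\E[\alpha\Delta]\le1-\delta.
  \label{eq:drift-x}
\end{equation}
Second, $r'=r(1+y)$ with $y=a\|Sv\|^2/r$, where $|y|\le\eta$,
$\E y=\eta(\omega-\alpha_*)/d$ and $\E y^2\le\eta^2/d$. As a function of
$\log r$, the function $f$ has the derivative
$\chi\defeq\tanh\log(r/\beta)$, and its second derivative is at most one.
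Hence $f'-f\le\chi y+3y^2$, and
\begin{equation}
  (d/\eta)\,\E[f'-f]\le\chi(\omega-\alpha_*)+3\eta.
  \label{eq:drift-f}
\end{equation}
Third, $t'=t\big(1-\frac a{1+a}v^TNv\big)$ and $\det R'=(1+a)\det R$, so
\[
  \E[\Psi'-\Psi]\le-\frac\eta d\,\E\big[\alpha(d\,v^TNv-1)\big]
  +\frac{2\eta^2}d.
\]
The vector field $Nz-(z^TNz/\|z\|^2)z$ is orthogonal to $z$ and has the
divergence $1-d\,z^TNz/\|z\|^2$. As a function of $Z$, the acceptance
probability is locally Lipschitz, with the gradient
$-\alpha\ind{\{\Delta>0\}}S^T(x+W)$. Gaussian integration by parts gives
\begin{align*}
  \E\big[\alpha(d\,v^TNv-1)\big]
  &=\E\bigg[\alpha\ind{\{\Delta>0\}}\bigg((v^TNv)
    \Big(\Delta+\frac{\|W\|^2}2\Big)
    -\frac{Z^TS^{-1}x+\|Z\|^2}t\bigg)\bigg]\\
  &\ge\frac Gd-\frac{\|x\|}{\sqrt t}-\frac dt,
\end{align*}
where we used $\|S^{-1}x\|\le\sqrt t\,\|x\|$. Consequently,
\begin{equation}
  (d^2/\eta)\,\E[\Psi'-\Psi]\le-G+d\|x\|/\sqrt t+d^2/t+2\epsilon.
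  \label{eq:drift-psi}
\end{equation}

We claim that there is a constant $C_5$, not depending on $\epsilon$, such
that every state satisfies
\begin{equation}
  -C_5G+\chi(\omega-\alpha_*)+\theta(1-\delta)\le-\theta.
  \label{eq:cases}
\end{equation}
By \eqref{eq:sphere}, the variable $d\|Sv\|^2/r$ has second moment at most
three. We distinguish three cases.
\begin{enumerate}[(i)]
\item Suppose $r\le\beta/2$, so that $\chi\le-1/2$. When $x^TW\le0$, we
have $\alpha\ge1-\|W\|^2/2$. The symmetry $Z\mapsto-Z$ therefore gives
$\omega\ge1/2-3r/4\ge\alpha_*+\beta$, and \eqref{eq:cases} follows.

\item Suppose $r\ge C_6$, where $C_6\ge2\beta$ is chosen below, so that
$\chi\in[1/2,1]$. Since $\E\Delta=r/2$, the Carbery--Wright and Markov
inequalities give $\E\alpha\le e^{-b}+C\sqrt{b/r}+\delta/b$ for all $b>0$.
Moreover, $\omega\le\sqrt{3\E\alpha}\le\beta/2+3\E\alpha/(2\beta)$.
Choosing first $b$ and then $C_6$ large, we obtain
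$\omega\le\beta+\theta\delta\le\alpha_*-\beta+\theta\delta$, which implies
\eqref{eq:cases}.

\item Suppose $\beta/2<r<C_6$. If $\delta\ge1+2/\theta$, then
\eqref{eq:cases} is immediate. Otherwise, $\E|\Delta|=r/2+2\delta\le C$.
By the Carbery--Wright and Markov inequalities, constants can be chosen so
that each of the events $\{\|W\|^2<c\}$, $\{d\,v^TNv<c\}$ and
$\{\Delta>C\}$ has probability at most $1/8$. As $\P(x^TW\ge0)\ge1/2$, we
get $G\ge c_3$, and \eqref{eq:cases} holds with $C_5=3/c_3$.
\end{enumerate}

Set $\mathcal L\defeq C_5(d^2/\eta)\Psi+(d/\eta)f+\theta\|x\|^2/2$. By
\eqref{eq:drift-x}--\eqref{eq:cases}, we may fix $\epsilon$ small and $C_7$
large so that $\E[\mathcal L'-\mathcal L]\le-\theta/2$ whenever
$t\ge C_7d^2(1+\|x\|^2)$. Let $T$ be the first time at which this condition
fails. Initially, $\Psi\le\log K$ and $f\le C\log(dK)$, so
$\mathcal L\le Cd^3\log K$. Optional stopping gives $\E T\le Cd^3\log K$.
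Hence $T\le n_0$ with probability at least $0.95$, if $C_3\ge2$ is large
enough.

It remains to bound $\|X_T\|$ and $r_T$. The positive part of an increment
of $\|X_n\|^2$ has mean at most $2/e$, so
$\E\max_{n\le n_0}\|X_n\|^2\le d^3+n_0\le2n_0$. If $\|W\|\ge4\|x\|$, then
$\Delta\ge\|W\|^2/4$. Thus $\alpha\|W\|^2\le16\|x\|^2+2$ in all cases. Since
$r'-r\le\eta\alpha\|W\|^2/\|Z\|^2$ and $\E\|Z\|^{-2}=1/(d-2)$, we get
$\E\max_{n\le n_0}r_n\le Cn_0^2/d^2$. By Markov's inequality, with
probability at least $0.9$ we have $T\le n_0$, $t_T\le Cd^2n_0$ and
$r_T\le Cn_0^2/d^2$. On this event,
$\cond(R_T)\le r_Tt_T\le C_4n_0^3$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{akimoto}
Y.~Akimoto, A.~Auger and T.~Glasmachers.
Drift theory in continuous search spaces: expected hitting time of the
(1+1)-ES with 1/5 success rule. arXiv:1802.03209, 2018.

\bibitem{alpw}
C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang.
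Explicit convergence bounds for Metropolis Markov chains: isoperimetry,
spectral gaps and profiles. \emph{Ann. Appl. Probab.}, 34, 2024.
arXiv:2211.08959.

\bibitem{atv}
C.~Andrieu, V.~B. Tadi\'c and M.~Vihola.
On the stability of some controlled Markov chains and its applications to
stochastic approximation with Markovian dynamic.
\emph{Ann. Appl. Probab.}, 25:1--45, 2015.

\bibitem{brown-rosenthal}
A.~Brown and J.~S. Rosenthal.
Upper and lower bounds on the subgeometric convergence of adaptive Markov
chain Monte Carlo. arXiv:2411.17084, 2024.

\bibitem{carbery-wright}
A.~Carbery and J.~Wright.
Distributional and $L^q$ norm inequalities for polynomials over convex
bodies in $\R^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.

\bibitem{dudley}
R.~M. Dudley.
The sizes of compact subsets of Hilbert space and continuity of Gaussian
processes. \emph{J. Funct. Anal.}, 1:290--330, 1967.

\bibitem{haario}
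H.~Haario, E.~Saksman and J.~Tamminen.
An adaptive Metropolis algorithm. \emph{Bernoulli}, 7:223--242, 2001.

\bibitem{hansen}
N.~Hansen and A.~Ostermeier.
Completely derandomized self-adaptation in evolution strategies.
\emph{Evol. Comput.}, 9:159--195, 2001.

\bibitem{hird}
M.~Hird, F.~Maire and J.~Negrea.
A non-asymptotic analysis for learning and applying a preconditioner in
MCMC. arXiv:2602.10714, 2026.

\bibitem{kook-zhang}
Y.~Kook and M.~S. Zhang.
Covariance estimation using Markov chain Monte Carlo. Preprint, 2024.

\bibitem{lyons-zheng}
T.~J. Lyons and W.~Zheng.
A crossing estimate for the canonical process on a Dirichlet space and a
tightness result. \emph{Ast\'erisque}, 157--158:249--271, 1988.

\bibitem{newman}
C.~M. Newman.
The distribution of Lyapunov exponents: exact results for random matrices.
\emph{Comm. Math. Phys.}, 103:121--126, 1986.

\bibitem{vihola}
M.~Vihola.
Robust adaptive Metropolis algorithm with coerced acceptance rate.
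\emph{Stat. Comput.}, 22:997--1008, 2012. Statement numbers refer to
arXiv:1011.4381.

\end{thebibliography}

\end{document}
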